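\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimality of One-bit Compressed Sensing\\ Among All Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-bit compressed sensing keeps only the sign of each measurement. We show that, for noisy Gaussian measurements, no other quantizer uses its bits better by more than a constant factor. Let a sensor take any number of measurements and reduce them to $m$ bits by an arbitrary rule. Let any decoder, built on any generative model, process these bits. We construct a decoder that uses the signs of $O(m)$ measurements and, at every unit signal, has the same mean and no larger variance, up to an exponentially small error. The constant depends only on the signal-to-noise ratio (SNR). At low SNR, the number of signs needed per bit tends to $\pi\ln2\approx2.18$, and this value is sharp. At high SNR, the number needed for reconstruction has exact order $\sqrt{\mathrm{SNR}}$. For error bounds stated in terms of a generator's representation error, we also show that Gaussian signs are order optimal, even without noise, among all encoders that do not know the orientation of the generator's range.
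\end{abstract}

\section{Introduction}
One-bit compressed sensing (CS) recovers a signal from the signs of random linear measurements~\cite{BB,PV}. Generative models~\cite{Bora} improve its accuracy without changing the sensor, because only the decoder uses the model. Kafle, Joseph, and Varshney~\cite{KJV} follow this approach. For Gaussian matrices, they bound the squared error by the generator's representation error plus an optimization term and a statistical term, and they test their decoder under additive noise and sign flips. They also observe that the method can be combined with multi-bit quantization, that the generator should be retrained when the data drift, and that other measurement matrices remain to be studied.

These observations raise a question that comes before the choice of a decoder. Suppose that a sensor has $m$ bits to send and cannot rely on the generator that will later be used. Are signs a good way to spend the bits? The sensor could instead quantize fewer measurements finely, shape the quantization noise, or take exponentially many measurements and apply a vector quantizer. The best choice could also depend on the generator and on the task. We prove that, at any fixed noise level, signs are within a constant factor of the best choice for all generators and tasks at once.

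\subsection{Related Literature}
Most of the theory takes the sign quantizer as given. It includes recovery bounds for general sets~\cite{PV}, Lipschitz generators~\cite{Liu,KJV}, and arbitrary priors~\cite{Ma}, as well as lower bounds for approximately sparse signals~\cite{CMY}.

A second line of work compares particular quantizers; see the survey~\cite{BJKS}. Laska and Baraniuk~\cite{LB} found that, for sparse signals, coarse quantization is preferable at low SNR and fine quantization at high SNR. Slawski and Li~\cite{SL} proved that one bit is the best scalar bit depth for estimating a direction with a linear recovery method. Dirksen and Mendelson~\cite{DM} showed that, under analog noise, dithered signs attain the unquantized minimax rate for sparse vectors up to logarithms. Boufounos~\cite{Bou} studied periodic quantizers, and Kipnis and Reeves~\cite{KR} studied random spherical codes. Each of these results concerns a specific family of quantizers, signals, or decoders.

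Bounds against \emph{all} $m$-bit messages are known for specific problems in distributed inference. These include estimating a scalar Gaussian correlation~\cite{HS,HLPS}, and testing or estimating an unstructured correlation vector~\cite{ST}. To our knowledge, no earlier result compares signs with every quantizer and every decoder at every signal.

\subsection{Our Contributions}
\begin{itemize}
\item \emph{Emulation of every quantizer:} From any $m$-bit quantizer and decoder, we construct a decoder for $O(m)$ signs with the same bias and no larger variance (Theorem~\ref{thm:main}). The bound is non-asymptotic and does not depend on any dimension.
\item \emph{Sharp exchange rates:} One arbitrary bit is worth $\pi\ln2$ signs in the low-SNR limit. For reconstruction at high SNR, it is worth $\Theta(\sqrt{\mathrm{SNR}})$ signs (Theorems~\ref{thm:high} and~\ref{thm:lower}).
\item \emph{Arbitrary encoders:} For guarantees of the type studied in~\cite{KJV}, no other matrix, dither, adaptive rule, or nonlinear code improves on Gaussian signs by more than constant factors in the compressive regime, unless it uses the orientation of the generator's range (Corollary~\ref{cor:enc}).
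\end{itemize}

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_q$ for the $L^q$ norm under the standard Gaussian measure. For a random vector, $\Var T=\E\|T-\E T\|^2$. A symmetric $j$-linear map $B$ is identified with its tensor of coefficients, and $B[\theta^j]=B[\theta,\dots,\theta]$. The letter $C$ denotes universal constants that may change from line to line.

\section{System Model and the Emulating Decoder}\label{sec:model}
Let $x\in\R^n$ be the unknown signal. The analog measurements are
\begin{equation}\label{eq:analog}
X=\rho\,(Ax+\nu\zeta)\in\R^k,\qquad \rho=(1+\nu^2)^{-1/2},
\end{equation}
where $A\in\R^{k\times n}$ is the measurement matrix, $\zeta$ is noise, and $\mathrm{SNR}=\nu^{-2}$. The factor $\rho$ only normalizes the variance. The number $k$ is arbitrary and carries no cost.

\begin{defn}\label{def:scheme}
An \emph{$m$-bit scheme} consists of a quantizer $Q:\R^k\to\{\pm1\}^m$ and a decoder $T=T(M,A)\in\R^p$ with $\|T\|\le1$. The received message $M$ is obtained from $Q(X)$ by flipping each bit independently with probability $1-\alpha$. Both maps are measurable and may use a shared random seed that is independent of everything else.
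\end{defn}

This definition includes multi-bit scalar quantization, Sigma-Delta quantization, dithering, binning, and vector quantization. The decoder may use any generative model and unlimited computation. Its output may estimate $x$ or any bounded feature of $x$.

We compare such a scheme with the noisy one-bit model of~\cite{KJV},
\begin{equation}\label{eq:signs}
y_i=\eta_i\sign(\ip{a_i}{x}+\nu\zeta_i),\qquad i=1,\dots,N,
\end{equation}
where the $\eta_i\in\{\pm1\}$ are independent and $\Pb(\eta_i=1)=\alpha$. A \emph{sign decoder} is a function of $(y_i,a_i)_{i\le N}$. We put $\gamma=2\alpha-1$.

Our decoder estimates the \emph{mean output} of the given scheme. For $\|\theta\|\le1$, let $P_\theta$ be the law of $(X,A)$ when
\[
X=A\theta+\sqrt{1-\|\theta\|^2}\,\zeta
\]
and $A,\zeta$ are independent and standard Gaussian. Model~\eqref{eq:analog} is the case $\theta=\rho x$. We will see that the mean output has a power series
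\begin{equation}\label{eq:series}
b(\theta):=\E_\theta T=\sum_{j\ge0}B_j[\theta^j]
\end{equation}
with symmetric $\R^p$-valued coefficients. The vectors $V_i=\sqrt{\pi/2}\,y_ia_i/\gamma$ have mean $\theta$. We truncate~\eqref{eq:series} at a degree $D$ and replace each term by its U-statistic~\cite{Hoe}:
\begin{equation}\label{eq:decoder}
\widetilde T=\sum_{j=0}^{D}\binom Nj^{-1}\sum_{i_1<\dots<i_j}B_j[V_{i_1},\dots,V_{i_j}].
\end{equation}
The coefficients depend on the scheme but not on $x$. The main task is to show that $\widetilde T$ has no more variance than $T$ at every signal, including those at which $T$ is nearly deterministic.

\section{Theoretical Analysis: Measurement Bound}
We work under the following assumptions.
\begin{itemize}
\item[] \emph{Assumption 1:} The signal satisfies $\|x\|=1$.
\item[] \emph{Assumption 2:} The entries of $A$, of the rows $a_i$, and of the additive noise $\zeta$ are independent $\mathcal N(0,1)$ variables.
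\item[] \emph{Assumption 3:} The parameters $\nu>0$ and $\alpha\in(1/2,1]$ are known and are the same in both systems.
\end{itemize}

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, there are numbers $K,K'$, depending only on $\nu$, with the following property. Take any $m$-bit scheme and any $\delta\in(0,1)$. If
\begin{equation}\label{eq:N}
N\ge \frac1{\gamma^2}\Big(Km\ln(1+\gamma^2)+K'\ln\frac2\delta\Big),
\end{equation}
then the sign decoder~\eqref{eq:decoder}, with a suitable $D$, satisfies
\begin{equation}\label{eq:main}
\|\E\widetilde T-\E T\|\le\delta
\qquad\text{and}\qquad
\Var\widetilde T\le\Var T+\delta
\qquad\text{for every }x.
\end{equation}
One can take $K\le C(1+\nu^{-2})^3$ for all $\nu$, and $K\le\pi+C\nu^{-1/2}$ for $\nu\ge9$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Discussion}
Let $F$ be any target with $\|F(x)\|\le1$. The bias-variance decomposition and~\eqref{eq:main} give
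\begin{equation}\label{eq:mse}
\E\|\widetilde T-F(x)\|^2\le\E\|T-F(x)\|^2+6\delta\qquad\text{for every }x.
\end{equation}
This inequality is pointwise and has leading constant one. It therefore transfers the Bayes risk under every prior, the minimax risk over every set, and every bound of the form ``representation error plus $\epsilon$.'' Conversely, every squared-error lower bound for noisy signs becomes a lower bound for all quantizers.

The choice $F(x)=x$ gives reconstruction. One may also take the rescaled amplitude that a generator associates with the direction $x$. For classification, or for detecting that $x$ is far from the generator's range, encode the labels as basis vectors and report the largest coordinate of $\widetilde T$. An error probability $\epsilon$ for the scheme then becomes at most $4\epsilon+12\delta$.

The factor $\ln(1+\gamma^2)/\gamma^2$ lies in $[\ln2,1]$. Thus error-correcting codes against the sign flips also gain only a constant factor. Without flips, and with $\delta=e^{-o(m)}$, the ratio $N/m$ can approach $K\ln2$, which tends to $\pi\ln2$ at low SNR.

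The proof uses only the mean and covariance of $V_i$. In particular, the sign decoder never uses the analog model beyond these two moments.

\subsection{Extension to High SNR}
The constant $K$ grows as the noise vanishes. For reconstruction, we determine the correct order of growth. For a scheme with $p=n$, write $r(x)=\E\|T-x\|^2$ for its risk.

\begin{theorem}\label{thm:high}
Let Assumptions 1--3 hold with $\alpha=1$ and $\nu\le1$. Take any $m$-bit scheme with $p=n$ and any $\delta\in(0,1)$. If
\[
N\ge \frac C\nu\Big(m+\ln\frac{2}{\nu\delta}\Big),
\]
then there is a sign decoder $\hat x$ with $\E\|\hat x-x\|^2\le C\,r(x)+\delta$ for every $x$. Moreover, $\E\|\hat x-x\|^2\le r(x)+\delta$ whenever $r(x)\le\nu^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

Neither the constant $\pi\ln2$ nor the factor $1/\nu=\sqrt{\mathrm{SNR}}$ can be improved.

\begin{theorem}\label{thm:lower}
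Let Assumptions 1--3 hold with $n=2$ and $\alpha=1$.
\begin{enumerate}
\item[(a)] For each fixed $\nu>0$, there is a sequence of $m$-bit schemes such that sign decoders with risk at most $r(x)+o(1/m)$, uniformly in $x$, require
\[
N\ge\Big(\frac{\nu^2}{1+\nu^2}\,\pi\ln2-o(1)\Big)m\qquad(m\to\infty).
\]
\item[(b)] For each $\nu\le1$ and each $m$, there is an $m$-bit scheme with $r(x)\le49\nu^2/m$ on an arc of the unit circle. A sign decoder with risk at most $C_0\nu^2/m$ on that arc requires
\[
N\ge\frac1\nu\Big(\frac{3m}{4C_0}-4\pi^2\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Extension to Arbitrary Encoders}
We now let the competing sensor see the noiseless signal and compute any $m$ bits from it. Some restriction is necessary, since a sensor that knows the generator can simply send a quantized latent vector. We require only that the same encoder work for every orientation of the generator's range.

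A set $\cS$ is \emph{star-shaped} if $\lambda\cS\subseteq\cS$ for all $\lambda\in[0,1]$. Examples are the sparse vectors and the range of any generator whose output is multiplied by an adjustable gain in $[0,1]$.

\begin{cor}\label{cor:enc}
Let $\cS\subseteq\R^n$ be nonempty and star-shaped, and let $\epsilon\in(0,1)$. Let $f$ map the unit sphere to $\{\pm1\}^m$, possibly using a seed shared with the decoder. Suppose that there are decoders $\Delta_R$, jointly measurable in the orthogonal matrix $R$ and their inputs, such that
\begin{equation}\label{eq:oracle}
\E\|\Delta_R(f(x))-x\|^2\le\dist(x,R\cS)^2+\epsilon
\end{equation}
for all $R$ and all unit vectors $x$. Then, from $N\ge C(m+\ln(2/\epsilon))$ noiseless Gaussian signs $y_i=\sign\ip{a_i}{x}$, one can compute $\hat x$ with
\[
\E\|\hat x-x\|^2\le\dist(x,\cS)^2+C\Big(\epsilon+\frac mn\Big)
\qquad\text{for every unit vector }x.
\]
\end{cor}
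\begin{proof}
See Appendix~\ref{app:enc}.
\end{proof}

The Gaussian sign encoder is rotation invariant, so it belongs to the class in the corollary. In the compressive regime $m\le\epsilon n$, it is therefore optimal in that class for every $\cS$, up to universal constants in $m$ and $\epsilon$. Other matrices may be cheaper to store or apply, but they cannot reduce the order of the number of bits.

\subsection{Comparison With the Results in \cite{HLPS} and \cite{ST}}
Both papers study the family $P_\theta$. For $n=1$, Hadar, Liu, Polyanskiy, and Shayevitz~\cite{HLPS} show that the minimax error in estimating $\theta$ from $m$ bits is $(1+o(1))/(2m\ln2)$. Together with the classical efficiency $2/\pi$ of signs, this gives the ratio $\pi\ln2$ for that scalar problem near $\theta=0$. Theorem~\ref{thm:main} shows that no dimension, signal structure, or task makes the ratio worse at low SNR. Sahasranand and Tyagi~\cite{ST} treat two unstructured vector problems. Their lower bounds, like those of~\cite{HLPS}, also cover interactive protocols, which we do not.

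The scalar result rests on a Fisher information bound, which controls the first derivative of $b$. We control the derivatives of all orders together, by $\Var T$, in the manner of Bhattacharyya's inequality; see~\eqref{eq:local}. This bound matches the variance of~\eqref{eq:decoder} term by term. A limitation of all quantizers thereby becomes a construction of a sign decoder.

Several ingredients are borrowed. Shifting a correlation with shared randomness is from~\cite{HLPS}. Hypercontractivity is a standard tool for one-way communication~\cite{GKKRW,ST}. Estimating a smooth functional through unbiased estimates of its Taylor terms is classical~\cite{INK}.

\subsection{Limitations}
Our results are information-theoretic: we know no efficient way to evaluate~\eqref{eq:decoder} in general. In Theorems~\ref{thm:main} and~\ref{thm:high}, the quantizer does not read $A$ and receives no feedback. For tasks other than reconstruction, we do not know the correct power of the SNR. It lies between $1/2$ and $3$.

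\section{Conclusion}
At a fixed noise level, whatever can be estimated from $m$ bits of quantized Gaussian measurements can be estimated equally well from $O(m)$ signs. The exchange rate tends to $\pi\ln2$ at low SNR and, for reconstruction, grows as $\sqrt{\mathrm{SNR}}$ at high SNR. A one-bit sensor can thus be fixed before the generative model is trained, at a cost in bits that does not depend on the model. It remains open whether an efficient decoder for an arbitrary quantizer always yields an efficient sign decoder.

\appendices
\section{Toolbox}
For a square-integrable function $F$ of a standard Gaussian vector, let $F^{(j)}$ be its projection on the $j$th Hermite chaos. Let $H_j$ be the Hermite polynomial of degree $j$, normalized so that $\|H_j\|_2=1$. We use three standard facts~\cite{Janson}.
\begin{itemize}
\item The map $s^{\otimes j}\mapsto H_j(\ip s\cdot)$, for unit vectors $s$, extends to a linear isometry from the symmetric $j$-tensors onto the $j$th chaos.
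\item If $g,g'$ are jointly Gaussian and standard with correlation $c$, then $\E H_j(g)H_l(g')=c^j\mathbf 1\{j=l\}$.
\item If $P$ is in the $j$th chaos, then $\E\|\nabla^iP\|^2=\frac{j!}{(j-i)!}\|P\|_2^2$ for $0\le i\le j$.
\end{itemize}

\begin{lemma}[Known inequalities]\label{lem:known}
Let $g$ be a standard Gaussian vector.
\begin{enumerate}
\item[(i)] \emph{(Hypercontractivity~\cite{Janson})} For $z\in(0,1]$, $\sum_jz^j\|F^{(j)}\|_2^2\le\|F\|_{1+z}^2$.
\item[(ii)] \emph{(Concentration~\cite{Ledoux})} If $\Pb(g\in\mathcal F)\ge1/2$, then $\Pb(\dist(g,\mathcal F)>s)\le e^{-s^2/2}$ for $s\ge0$. If $F$ is $\ell$-Lipschitz, then $\E e^{F(g)-\E F(g)}\le e^{\ell^2/2}$.
\item[(iii)] \emph{(\cite{AY})} The map $A\mapsto(A\tran A)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm.
\item[(iv)] \emph{(\cite{Polya})} The standard normal distribution function satisfies $4\Phi(t)(1-\Phi(t))\ge e^{-2t^2/\pi}$.
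\item[(v)] \emph{(Van Trees~\cite{GL}, with a squared-cosine prior)} In a smooth model with Fisher information at most $I$ on $[-\phi_0,\phi_0]$, where $\phi_0<\pi/2$, every estimator of $\sin\phi$ has worst-case mean squared error at least $\cos^2\phi_0/(I+\pi^2/\phi_0^2)$.
\end{enumerate}
\end{lemma}

The next lemma is an explicit form of the usual isoperimetric argument for the tails of a chaos~\cite{Ledoux}.

\begin{lemma}\label{lem:poly}
Let $P$ lie in the $j$th chaos, with $j\ge1$ and $\|P\|_2=1$. There is a function $d\ge0$ such that $\Pb(d(g)>s)\le e^{-s^2/2}$ for all $s\ge0$, and
\[
|P|\le(d+\sqrt{2j})^j/\sqrt{j!}\qquad\text{everywhere}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the closed set on which $\|\nabla^iP\|^2\le2j\cdot j!/(j-i)!$ for all $0\le i<j$. By Markov's inequality, it has probability at least $1/2$. Let $d=\dist(\cdot,\mathcal F)$. The tensor $\nabla^jP$ is constant and has norm $\sqrt{j!}$. Taylor's formula at a nearest point of $\mathcal F$ gives
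\[
\sqrt{j!}\,|P|\le d^j+\sum_{i<j}\binom ji\sqrt{2j\,(j-i)!}\;d^i .
\]
Since $2j\cdot l!\le(2j)^l$ for $1\le l\le j$, the right side is at most $(d+\sqrt{2j})^j$. Lemma~\ref{lem:known}(ii) gives the tail bound.
\end{proof}

\begin{lemma}\label{lem:expand}
Let $F(X)\in\R$ and $G(A)\in\R^p$ be square integrable. There are symmetric $j$-linear maps $B_j$ such that, for all $\|\theta\|\le1$,
\[
\E_\theta[F(X)G(A)]=\sum_{j\ge0}B_j[\theta^j],\qquad \|B_j\|\le\|F^{(j)}\|_2\,\|G^{(j)}\|_2 .
\]
\end{lemma}
\begin{proof}
Under every $P_\theta$, both $X$ and $A$ are standard Gaussian. For $s\in\R^k$ and $S\in\R^{k\times n}$ of norm one, the correlation of $\ip sX$ and $\ip SA$ is $s\tran S\theta$. Hence different chaoses are orthogonal, and
\[
\E_\theta H_j(\ip sX)H_j(\ip SA)=(s\tran S\theta)^j=\ip{S^{\otimes j}}{s^{\otimes j}\otimes\theta^{\otimes j}},
\]
where the tensor factors are regrouped. By bilinearity, $B_j$ is obtained by contracting the tensor of $G^{(j)}$ with the tensor of $F^{(j)}$ over the $j$ row indices. This contraction is symmetric. The Cauchy--Schwarz inequality gives both the norm bound and the convergence of the series.
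\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We prove a more general statement, which the later appendices also use. In it, $\rho$ is a free parameter and the scheme is fed with $(X,A)\sim P_\theta$.

\begin{prop}\label{prop:general}
For each $\rho\in(0,1)$, there are $\Lambda,\Lambda'$ with the following property. Take an $m$-bit scheme, put $L=m\ln(1+\gamma^2)$, and let $\delta\in(0,1)$ and $\kappa\ge1$. Let $V_1,\dots,V_N$ be i.i.d.\ with mean $\theta$ and covariance at most $\kappa I$, where
\[
\|\theta\|\le\rho,\qquad N\ge\kappa\big(\Lambda L+\Lambda'\ln(2/\delta)\big).
\]
Then~\eqref{eq:decoder}, with $D$ depending only on $(\rho,L,\delta)$, satisfies
\[
\|\E\widetilde T-b(\theta)\|\le\delta,\qquad \Var\widetilde T\le\Var_\theta T+\delta .
\]
One can take $\Lambda\le C(1-\rho)^{-3}$, and $\Lambda\le2+C\sqrt\rho$ when $\rho\le1/9$.
\end{prop}

Theorem~\ref{thm:main} follows with $K=\pi\Lambda/2$. Indeed, $V_i=\sqrt{\pi/2}\,y_ia_i/\gamma$ has mean $\rho x$ and second moment matrix $\kappa I$, where $\kappa=\pi/(2\gamma^2)$. Also, $\rho\le1/\nu$ and $(1-\rho)^{-1}\le2(1+\nu^{-2})$.

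The proof of the proposition has three steps.
\begin{enumerate}
\item[{[A]}] We bound the coefficients $B_j$ using only the bit budget.
\item[{[B]}] We move this bound from the origin to every $\theta$, with $\Var_\theta T$ on the right side.
\item[{[C]}] We compare it with the variance of $\widetilde T$ and control the truncation.
\end{enumerate}

\subsection{Coefficients at the Origin}
Fix the seed, and let $\psi_M(X)$ be the conditional probability of receiving $M$. For every $X$,
\[
2^m\sum_M\psi_M(X)^2=\big(2\alpha^2+2(1-\alpha)^2\big)^m=e^L .
\]
Put $\pi_M=\|\psi_M\|_1$ and discard messages with $\pi_M=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:budget}
\sum_M\pi_M=1,\qquad \sum_M\|\psi_M\|_2\le e^{L/2}.
\end{equation}
We use nothing else about the quantizer, so all bounds below remain valid if $L$ is increased.

Write $T_M=T(M,\cdot)$. Since $b(\theta)=\sum_M\E_\theta[\psi_M(X)T_M(A)]$, Lemma~\ref{lem:expand} gives~\eqref{eq:series} with
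\begin{equation}\label{eq:Bj}
\|B_j\|\le\sum_M\|\psi_M^{(j)}\|_2\,\|T_M^{(j)}\|_2 .
\end{equation}

Fix $j\ge1$. Choose $P_M$ of norm one in the $j$th chaos with $\E[\psi_MP_M]=\|\psi_M^{(j)}\|_2$, and let $d_M$ be given by Lemma~\ref{lem:poly}. Under the joint law of $(X,M)$, the Cauchy--Schwarz inequality and~\eqref{eq:budget} yield
\[
\Pb(d_M(X)>s)\le\sum_M\|\psi_M\|_2\,e^{-s^2/4}\le e^{L/2-s^2/4}.
\]
Thus $(d_M(X)-\sqrt{2L})_+$ exceeds $s$ with probability at most $e^{-s^2/4}$. Its moment of order $2j$ is therefore at most $4^jj!\le(2\sqrt j)^{2j}$. The Cauchy--Schwarz and Minkowski inequalities now give
\[
\sum_M\frac{\|\psi_M^{(j)}\|_2^2}{\pi_M}
\le\sum_M\E[\psi_MP_M^2]
\le\frac{\E(d_M(X)+\sqrt{2j})^{2j}}{j!}
\le\omega_j:=\frac{(\sqrt{2L}+4\sqrt j)^{2j}}{j!}.
\]
By~\eqref{eq:Bj}, $\|B_j\|^2\le\omega_j\sum_M\pi_M\|T_M^{(j)}\|_2^2$. Under $P_0$, the message is independent of $A$. Summing over $j$, we obtain, for any square-integrable decoder,
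\begin{equation}\label{eq:origin}
\sum_{j\ge1}\frac{\|B_j\|^2}{\omega_j}\le\sum_M\pi_M\|T_M\|_2^2=\E_0\|T\|^2 .
\end{equation}

We need a second bound for high degrees. Let $z\in(0,1]$ and $\sigma=2z/(1+z)$. Interpolation gives $\|\psi_M\|_{1+z}\le\pi_M^{1-\sigma}\|\psi_M\|_2^{\sigma}$. By H\"older's inequality and~\eqref{eq:budget}, $\sum_M\|\psi_M\|_{1+z}\le e^{\sigma L/2}\le e^{zL}$. As $\|T\|\le1$, Lemma~\ref{lem:known}(i) and~\eqref{eq:Bj} imply
\begin{equation}\label{eq:tail}
\|B_l\|\le z^{-l/2}e^{zL}\qquad(l\ge0).
\end{equation}
Averaging shows that~\eqref{eq:series} and~\eqref{eq:tail} also hold with a random seed.

\subsection{Coefficients at an Arbitrary Point}
Fix $\|\theta\|\le\rho$. For $\|h\|<1-\rho$, bound~\eqref{eq:tail} with $z=1$ allows us to rearrange the series as
\begin{equation}\label{eq:recenter}
b(\theta+h)=\sum_{j\ge0}B_j^\theta[h^j],\qquad
B_j^\theta=\sum_{l\ge j}\binom lj B_l[\theta^{l-j},\cdot\,].
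\end{equation}
Take independent pairs $(X^0,A^0)\sim P_{\theta/\rho}$ and $(X^1,A^1)\sim P_{h/(1-\rho)}$. A comparison of covariances shows that
\[
\sqrt\rho\,(X^0,A^0)+\sqrt{1-\rho}\,(X^1,A^1)\sim P_{\theta+h}.
\]
Let $W$ consist of $(X^0,A^0)$ and the seed. Its law does not depend on $h$. Given $W$, the quantizer is a function of $X^1$ alone, and $T-b(\theta)$ is a function of $(M,A^1)$ of norm at most $2$. Step~A applies to this conditional scheme; denote its coefficients by $B_j^W$. They are uniformly bounded by~\eqref{eq:tail}, so we may average the series over $W$. Uniqueness of Taylor coefficients gives
\[
B_j^\theta=(1-\rho)^{-j}\,\E B_j^W\qquad(j\ge1).
\]
The right side of~\eqref{eq:origin} for the conditional scheme is evaluated at $h=0$. Its average over $W$ is therefore $\E_\theta\|T-b(\theta)\|^2$. By Jensen's inequality,
\begin{equation}\label{eq:local}
\sum_{j\ge1}\frac{(1-\rho)^{2j}}{\omega_j}\,\|B_j^\theta\|^2\le\Var_\theta T .
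\end{equation}

\subsection{Variance, Truncation, and Choice of Parameters}
Let $w>0$ and $z\in(0,1]$ depend only on $\rho$; we choose them below. Let $D\ge\max\{wL,1\}$ be an integer, and increase $L$ to $D/w$ in the bounds of Steps A and B. Put
\[
\lambda=\frac{(\sqrt2+4\sqrt w)^2}{(1-\rho)^2},\qquad t=\frac{\lambda D}{w},\qquad \beta=\sqrt{\frac{w}{e\lambda}} .
\]
For $1\le j\le D$, we have $\omega_j\le(1-\rho)^{2j}t^j/j!$. Hence~\eqref{eq:local} implies
\begin{equation}\label{eq:match1}
\sum_{j=1}^D\frac{j!}{t^j}\|B_j^\theta\|^2\le\Var_\theta T .
\end{equation}

Assume that $N\ge\kappa t+D$, so that $\binom Nj\ge(\kappa t)^j/j!$ for $j\le D$. Substituting $V_i=\theta+\xi_i$ in~\eqref{eq:decoder} and using~\eqref{eq:recenter}, we get
\[
\widetilde T=\sum_{j=0}^D\binom Nj^{-1}\sum_{i_1<\dots<i_j}(B_j^\theta-E_j)[\xi_{i_1},\dots,\xi_{i_j}],
\qquad E_j=\sum_{l>D}\binom ljB_l[\theta^{l-j},\cdot\,].
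\]
Terms with different index sets are orthogonal. Also, $\E\|B[\xi_1,\dots,\xi_j]\|^2\le\kappa^j\|B\|^2$ for every $j$-linear map $B$. Therefore
\begin{equation}\label{eq:match2}
\E\widetilde T=b(\theta)-E_0,\qquad
\Var\widetilde T\le\sum_{j=1}^D\frac{j!}{t^j}\|B_j^\theta-E_j\|^2 .
\end{equation}
Define $\mathcal E^2=\sum_{j=0}^Dj!\,t^{-j}\|E_j\|^2$. By~\eqref{eq:match1}, \eqref{eq:match2}, and the triangle inequality,
\[
\|\E\widetilde T-b(\theta)\|\le\mathcal E,\qquad
(\Var\widetilde T)^{1/2}\le(\Var_\theta T)^{1/2}+\mathcal E .
\]
Since $\Var_\theta T\le1$, it suffices to make $\mathcal E\le\delta/3$.

The bound $j!\le e\sqrt j\,(j/e)^j$ for $j\ge1$ gives $j!/t^j\le e\sqrt D\,\beta^{2j}$ for $0\le j\le D$. Put $q=e^{z/w}(\rho+\beta)/\sqrt z$. If $q<1$, the binomial theorem and~\eqref{eq:tail} yield
\begin{equation}\label{eq:trunc}
\mathcal E\le(e\sqrt D)^{1/2}\sum_{l>D}(\rho+\beta)^l\|B_l\|
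\le(e\sqrt D)^{1/2}\frac{q^D}{1-q}.
\end{equation}
We use one of two choices.
\begin{itemize}
\item For any $\rho$, take $z=1$ and $w=4/(1-\rho)$. Then $\beta\le(1-\rho)/4$, so $q\le e^{-(1-\rho)/2}<1$. Here $\lambda+w\le C(1-\rho)^{-3}$.
\item For $\rho\le1/9$, take $z=\rho$ and $w=2\rho$. Then $\lambda+w\le2+C\sqrt\rho$, and
\[
q=\sqrt{e\rho}+\sqrt{2/\lambda}\le\sqrt{e\rho}+\frac1{1+4\sqrt\rho}
\le1-\sqrt\rho\,\Big(\frac{12}7-\sqrt e\Big)<1 .
\]
\end{itemize}
In either case, \eqref{eq:trunc} is at most $\delta/3$ whenever $D\ge C_\rho\ln(2/\delta)$, where $C_\rho$ depends only on $\rho$. With the original value of $L$, take $D=\lceil wL+C_\rho\ln(2/\delta)\rceil$. Then
\[
\kappa t+D\le\kappa(\lambda/w+1)D\le\kappa\big((\lambda+w)L+\Lambda'\ln(2/\delta)\big)
\]
for a suitable $\Lambda'$. This proves the proposition with $\Lambda=\lambda+w$. \hfill\qed

\section{Proof of Theorem~\ref{thm:high}}\label{app:high}
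Put $c_1=2049$. If $\nu>1/(2c_1)$, apply Proposition~\ref{prop:general} with the fixed radius $(1+(2c_1)^{-2})^{-1/2}$ and use~\eqref{eq:mse}. We may thus assume that $\nu\le1/(2c_1)$. Split the signs into independent groups of sizes $N_1,N_2\ge\lfloor N/2\rfloor$. The first group locates $x$, and the second emulates the scheme near that location.

\subsection{Locating the Signal}
Suppose that $x_1,\dots,x_J$ have risk at most $\tau^2$ and pairwise distances greater than $3\tau$. The balls of radius $3\tau/2$ around them are disjoint. By Markov's inequality, when the signal is $x_i$, the output lies in the $i$th ball with probability at least $1/2$. Hence the list $\{T(M,A):M\in\{\pm1\}^m\}$, whose law does not depend on the signal, meets each ball with probability at least $1/2$. It follows that $J\le2^{m+1}$.

Let $\mathcal U$ be the union of one maximal such family for each $\tau=2^l\nu$, where $0\le l\le\lceil\log_2(2/\nu)\rceil$. Then $\ln|\mathcal U|\le C(m+\ln(2/\nu))$. Since $r\le4$, every $x$ lies within $6\tau_x$ of some $u_0\in\mathcal U$, where $\tau_x=\max\{\nu,\sqrt{r(x)}\}$.

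For a unit vector $u$, the probability that $y_i\ne\sign\ip{a_i}u$ is $p(u)=\pi^{-1}\arccos(\rho\ip xu)$. We have
\begin{equation}\label{eq:chord}
2-2\rho\ip xu=2(1-\rho)+\rho\|x-u\|^2,\qquad 2(1-\rho)\le\nu^2 .
\end{equation}
Comparing arcs with chords gives $\|x-u\|/4\le p(u)\le(\nu+\|x-u\|)/2$. Thus $p(u_0)\le4\tau_x$, while $p(u)>16\tau_x$ if $\|x-u\|>64\tau_x$.

Let $\hat u\in\mathcal U$ minimize the number of disagreements in the first group. Chernoff's bound at the threshold $8N_1\tau_x$ and a union bound show that
\begin{equation}\label{eq:located}
\|\hat u-x\|\le64\tau_x
\end{equation}
except with probability $(|\mathcal U|+1)e^{-N_1\nu}\le\delta$.

\subsection{Rescaling the Scheme}
Fix a unit vector $u$, and put $\Pi=I-uu\tran$ and $\varepsilon=2c_1\nu\le1$. Add an independent $W\sim\mathcal N(0,I_k)$ to the seed. From $(X',A')\sim P_\vartheta$, form
\[
X=\sqrt{1-\varepsilon^2}\,W+\varepsilon X',\qquad
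A=\sqrt{1-\varepsilon^2}\,Wu\tran+A'(\varepsilon uu\tran+\Pi).
\]
Running the given scheme on $(X,A)$ defines a new $m$-bit scheme on $(X',A')$. A comparison of covariances shows that $(X,A)\sim P_\theta$, where
\begin{equation}\label{eq:vartheta}
\vartheta=u+(\varepsilon^{-1}\Pi+\varepsilon^{-2}uu\tran)(\theta-u).
\end{equation}

Now let $\theta=\rho x$ with $\|x-u\|\le64\nu$, and put $s=1-\ip\theta u$. By~\eqref{eq:chord}, $0\le s\le c_1\nu^2$. Also, $\|\Pi\theta\|^2=\rho^2-(1-s)^2\le2s-\nu^2/2$. Hence
\[
\|\vartheta\|^2=\frac{\|\Pi\theta\|^2}{\varepsilon^2}+\Big(1-\frac s{\varepsilon^2}\Big)^2
\le1-\frac{\nu^2}{2\varepsilon^2}+\frac{s^2}{\varepsilon^4}
\le1-\frac1{16c_1^2}=:\rho_0^2 .
\]
The new parameter therefore lies in a ball whose radius $\rho_0<1$ is a universal constant.

\subsection{Local Emulation}
For each sign in the second group, define
\[
V=u+\sqrt{\pi/2}\,\big(y-\sign\ip au\big)\,(\varepsilon^{-1}\Pi+\varepsilon^{-2}uu\tran)\,a .
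\]
By~\eqref{eq:vartheta}, $\E V=\vartheta$. Write $g=\ip au$ and $g'=\ip a{\Pi x}+\nu\zeta$. Then $y=\sign(\ip xu\,g+g')$, the variable $g$ is independent of $(g',\Pi a)$, and $\E g'^2\le C\nu^2$. Since $\ip xu\ge1/2$, a disagreement requires $|g|\le2|g'|$. Given $(g',\Pi a)$, this has probability at most $2|g'|$. For every unit vector $v$, it follows that
\[
\Var\ip Vv\le C\,\E\Big[|g'|\big(\varepsilon^{-2}\ip a{\Pi v}^2+\varepsilon^{-4}g'^2\big)\Big]\le\frac C\nu .
\]

Condition on the first group and take $u=\hat u$. Apply Proposition~\ref{prop:general} to the new scheme, with radius $\rho_0$ and $\kappa=C/\nu$. Let $\hat x$ be the projection of $\widetilde T$ on the ball of radius $64\nu$ around $\hat u$. There are three cases.
\begin{itemize}
\item If~\eqref{eq:located} holds and $r(x)\le\nu^2$, then $x$ lies in this ball. As in~\eqref{eq:mse}, the conditional risk is at most $r(x)+6\delta$.
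\item If~\eqref{eq:located} holds and $r(x)>\nu^2$, then $\|\hat x-x\|\le128\sqrt{r(x)}$.
\item If~\eqref{eq:located} fails, then $\|\hat x-x\|\le3$. This case contributes at most $9\delta$.
\end{itemize}
Replacing $\delta$ by $\delta/15$ completes the proof. \hfill\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write $x=(\cos\phi,\sin\phi)$, and let $g\sim\mathcal N(0,1)$. The components of $a_i$ along $x$ and along $dx/d\phi$ are independent. By Lemma~\ref{lem:known}(iv), the Fisher information about $\phi$ in one pair $(y_i,a_i)$ is
\[
J=\frac1{\nu^2}\,\E\frac{\Phi'(g/\nu)^2}{\Phi(g/\nu)(1-\Phi(g/\nu))}
\le\frac2{\pi\nu^2}\,\E e^{-(1-2/\pi)g^2/\nu^2}
=\frac{2}{\pi\nu\sqrt{\nu^2+2-4/\pi}} .
\]
In particular, $J\le\min\{2/(\pi\nu^2),1/\nu\}$. By Lemma~\ref{lem:known}(v), every sign decoder satisfies
\begin{equation}\label{eq:vt}
\sup_{|\phi|\le\phi_0}\E\|\hat x-x\|^2\ge\frac{\cos^2\phi_0}{NJ+\pi^2/\phi_0^2}.
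\end{equation}

\emph{Part (a).} We use the quantizer of Hadar and Shayevitz~\cite{HS}. Take $k=2^m$, send the index $i$ of the largest entry of $X$, and output the $i$th row of $A$, normalized. This row has component $\rho X_i+\sqrt{1-\rho^2}\,g_1$ along $x$ and component $g_2$ orthogonal to $x$. Here $g_1,g_2$ are independent standard Gaussians, independent of $X$.

For each fixed $c\in(0,1)$, the first component exceeds $c\rho\sqrt{2m\ln2}$ except with probability $e^{-\Omega(m)}$. On that event, the error is at most $|g_2|/(c\rho\sqrt{2m\ln2})$. Hence
\[
r(x)\le\frac{1+o(1)}{2\rho^2m\ln2}\qquad\text{uniformly in }x.
\]
Inequality~\eqref{eq:vt} with $\phi_0=m^{-1/4}$ forces $NJ\ge(2\rho^2\ln2-o(1))m$. Part (a) follows from $J\le2/(\pi\nu^2)$.

\emph{Part (b).} We use a randomized periodic quantizer, in the spirit of~\cite{Bou}. Take $k=m$ and send conditionally independent bits $Q_i$ with $\E[Q_i\mid X]=\sin(X_i/(\rho\nu))$. The statistic
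\[
Z=\frac1m\sum_{i=1}^mQ_iA_{i2}\cos(A_{i1}/\nu)
\]
has variance at most $1/m$. The product-to-sum formula and Gaussian integration by parts give its mean,
\[
\mu(\phi)=\frac{\sin\phi}{\nu}\,e^{-1/2-1/\nu^2}\cosh\Big(\frac{\cos\phi}{\nu^2}\Big).
\]
For $|\phi|\le\nu/2$,
\[
\mu'(\phi)\ge\frac{e^{-1/2-1/\nu^2}}{\nu}\cosh\Big(\frac{\cos\phi}{\nu^2}\Big)\Big(\cos\phi-\frac{\sin^2\phi}{\nu^2}\Big)
\ge\frac{e^{-5/8}}{2\nu}\cdot\frac58\ge\frac1{7\nu}.
\]
Clip $Z$ to the range of $\mu$ on this arc and apply $\mu^{-1}$. The corresponding unit vector has risk at most $49\nu^2/m$. Part (b) follows from~\eqref{eq:vt} with $\phi_0=\nu/2$, since $\cos^2\phi_0\ge3/4$ and $J\le1/\nu$. \hfill\qed

\section{Proof of Corollary~\ref{cor:enc}}\label{app:enc}
For $n<128$, the output $\hat x=0$ suffices, so assume that $n\ge128$. By projection, we may assume that $\|\Delta_R\|\le1$.

\subsection{From the Encoder to an $m$-bit Scheme}
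Take $k=n$ and $(X,A)\sim P_{x/2}$. In the polar decomposition $A=RP$, the orthogonal factor $R$ is independent of $P=(A\tran A)^{1/2}$. Define a scheme without flips by
\[
M=f(X/\|X\|),\qquad T=R\tran\Delta_R(M).
\]
Put
\[
v=\frac{R\tran X}{\sqrt n}=\frac{Px+\sqrt3\,\zeta'}{2\sqrt n},\qquad \bar v=\frac v{\|v\|},
\]
where $\zeta'=R\tran\zeta$ is standard Gaussian and independent of $A$. Thus $v$ is independent of $R$. Since $n\|v\|^2$ is chi-squared with $n$ degrees of freedom,
\begin{equation}\label{eq:norm}
\E\|\bar v-v\|^2\le\E(\|v\|^2-1)^2=2/n .
\end{equation}
By rotation invariance, $\E v=\mu_0x$ and $\E\bar v=\mu x$, where $\mu_0=\E\tr P/(2n^{3/2})$ and $\mu$ depend only on $n$. We have $\E\tr P^2=n^2$ and $\E\tr P^4\le3n^3$, so H\"older's inequality gives $\mu_0\ge1/(2\sqrt3)$. By~\eqref{eq:norm}, $1/8\le\mu\le1$.

Apply~\eqref{eq:oracle} to the signal $R\bar v=X/\|X\|$, conditionally on $(X,A)$. As $\cS$ is star-shaped,
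\[
\E\|T-\bar v\|^2\le\E\dist(\bar v,\cS)^2+\epsilon\le\mu^2\dist(x,\cS)^2+\Var\bar v+\epsilon .
\]
Expanding the left side and cancelling $\Var\bar v$, we get
\begin{equation}\label{eq:cancel}
\|\E T-\mu x\|^2+\Var T\le\mu^2\dist(x,\cS)^2+\epsilon+2\,\E\ip{T-\E T}{\bar v}.
\end{equation}

\subsection{Bounding the Covariance and Emulating}
By Lemma~\ref{lem:known}(iii), $v$ is a $\sqrt{2/n}$-Lipschitz function of $(A,\zeta')$. Hence $\E e^{\ip h{v-\E v}}\le e^{\|h\|^2/n}$ for all $h$. By Jensen's inequality and optimization over $h$, conditioning on an event of probability $p$ moves the mean of $v$ by at most $\sqrt{4\ln(1/p)/n}$.

Given $R$ and the seed, the law of $v$ is unchanged and the entropy of $M$ is at most $m\ln2$. Therefore
\[
\E\big\|\E[v\mid M,R,\text{seed}]-\E v\big\|^2\le\frac{4m\ln2}{n}.
\]
Since $T$ is a function of $M$, $R$, and the seed, the Cauchy--Schwarz inequality and~\eqref{eq:norm} give
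\[
2\,\E\ip{T-\E T}{\bar v}\le8\sqrt{\frac mn\Var T}\le\frac12\Var T+\frac{32m}n .
\]
Substituting in~\eqref{eq:cancel}, we obtain
\begin{equation}\label{eq:half}
\|\E T-\mu x\|^2+\frac12\Var T\le\mu^2\dist(x,\cS)^2+\epsilon+\frac{32m}n .
\end{equation}

For noiseless signs, $V_i=\sqrt{\pi/8}\,y_ia_i$ has mean $x/2$ and covariance at most $I$. Apply Proposition~\ref{prop:general} with $\rho=1/2$, $\kappa=1$, and $\delta=\epsilon$ to two disjoint groups of signs. This gives independent outputs $\widetilde T_1,\widetilde T_2$. Set $\hat x=(\widetilde T_1+\widetilde T_2)/(2\mu)$. Averaging halves the variance, so~\eqref{eq:half} yields
\[
\E\|\hat x-x\|^2\le\dist(x,\cS)^2+64\Big(7\epsilon+\frac{32m}n\Big).
\]
This proves the corollary. \hfill\qed

\end{document}
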